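# Limits to Recovering the First Principal Component under Gaussian Measurement Error

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how well the first principal component of error-free data can be recovered from data observed with error. The error-free data are an arbitrary fixed $p\times n$ signal, $p\ge n\ge2$, plus white Gaussian variation. The measurement errors are independent, homogeneous and Gaussian. For every signal and every error variance, we determine up to universal constants the expected squared cosine between the error-free scores and their estimate. We do so both for uncorrected principal component analysis and for the best estimator that knows the signal. If the errors make up a fraction $\varepsilon$ of the total noise variance, the best value has order $\min\{1,\ q_1/\varepsilon+(\sum_jq_j^{3/2})^2/\varepsilon^3\}$. Here $q_j$ is the expected squared cosine between the error-free scores and the $j$th score vector of the signal. The same formulas hold for the loadings when $\varepsilon\le1/2$. Thus errors of vanishing relative size can erase the component exactly when $q_1\to0$. Without a signal, the order is $\min\{1,1/(n\varepsilon^3)\}$.

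*Key words:* high-dimensional data, inconsistency, lower bound, measurement error, noise sensitivity, principal component analysis

## 1. Introduction

Principal component analysis (PCA) of high-dimensional measurements is exposed to two kinds of noise. Variation between subjects separates the sample components from the underlying signal, and can make them inconsistent (Johnstone & Lu, 2009). Measurement error then separates the computed components from those that exact measurements would have given. Versions of PCA that correct for the error have been proposed by Sanguinetti *et al.* (2005) and Wentzell & Hou (2012), among others.

Hellton & Thoresen (2014) isolated the second effect. They conditioned on the error-free data and expanded the bias and variance of loadings and scores as the error variance tends to zero. They suggested that the theory applies when this variance is small relative to the eigenvalues, and closed by asking whether inconsistency is the more severe problem. An expansion around zero cannot show how much error a component tolerates, or whether a corrected method would tolerate more.

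The closest earlier results concern matrices without a signal. Chatterjee (2014) showed that the leading eigenvector of a Gaussian matrix is sensitive to small perturbations. Bordenave *et al.* (2020) located the transition for Wigner matrices under resampling of entries, and Ganassali *et al.* (2022) treated additive Gaussian noise. Wang (2023) proved the counterpart for PCA with $p$ proportional to $n$. If a fraction $\varepsilon$ of the entries is resampled, the expected squared cosine is at most $Cn^{-1/3}/\varepsilon+o(1)$, and it tends to one if $\varepsilon\le n^{-1/3-c}$. Wang left general populations open. Away from the edge of the spectrum, limiting overlaps were computed by Allez & Bouchaud (2014) and Bun *et al.* (2018), and overlap bounds were proved by Cipolloni *et al.* (2024). Extrapolating the limiting formulas to the edge suggests a decay like $\varepsilon^{-3}$ for pure noise.

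In this paper, we find the exact order of the expected squared cosine for the first component under white Gaussian noise. The result holds for every signal, every error variance and all $p\ge n\ge2$, with no eigenvalue gap and no logarithmic factors. It includes a bound for all estimators, and so limits what any correction can achieve. The answer depends on the signal only through the inconsistency of the error-free scores.

## 2. Principal components with two sources of noise

Let $p\ge n\ge2$ and $d=p-n$. The error-free and the observed $p\times n$ data matrices are

$$X=M+\tau G,\qquad W=X+\sigma U,\tag{1}$$

where $M$ is fixed, $\tau,\sigma>0$, and $G,U$ are independent matrices of independent standard normal entries. The share of the noise variance due to measurement error is

$$\varepsilon=\frac{\sigma^2}{\tau^2+\sigma^2}.$$

We write $s_1(X)\ge\dots\ge s_n(X)$ for the singular values of $X$, and $v_X,z_X$ for its leading left and right unit singular vectors. Thus $v_X$ holds the loadings of the first component of $XX^T/n$, and $z_X$ holds its scores, scaled to unit length. As in Hellton & Thoresen (2014), these error-free sample quantities are the targets.

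Let $z_1,\dots,z_n$ be orthonormal right singular vectors of $M$, in order of decreasing singular value. For a noise variance $t>0$, define

$$q_j(t)=\mathbb E\langle z_{M+\sqrt tG},z_j\rangle^2,\qquad \kappa(t)=\Big(\sum_{j=1}^nq_j(t)^{3/2}\Big)^{2/3}.$$

The $q_j(t)$ sum to one, and $q_1(\tau^2)$ measures the consistency of the error-free scores.

The letters $c,C$ denote positive universal constants, which may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.1. Recovery problem

We first determine the $q_j$, and then express the effect of measurement error through them. For signals of fixed rank, limiting overlaps were found by Benaych-Georges & Nadakuditi (2012). For symmetric signals of any rank, Zhong (2017) gave upper bounds with a logarithmic factor under a gap condition.

Put $s_j=s_j(M)$, $g(\nu)=\sum_{j\le n}(\nu-s_j^2)^{-1}$ and

$$\Phi_t(\nu)=\nu\{1+tg(\nu)\}\{1+tg(\nu)+td/\nu\},\qquad \nu>s_1^2.$$

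This function is known from the study of the limiting spectrum (Dozier & Silverstein, 2007; Loubaton & Vallet, 2011).

**Theorem 1 (Inconsistency).** *For every $M$ and $t>0$, the function $\Phi_t$ has a unique minimizer $\nu$, and*

$$q_j(t)\asymp\frac{(\nu-s_j^2)^{-2}}{\sum_{k\le n}(\nu-s_k^2)^{-2}},\qquad j=1,\dots,n.$$

*The proof is given in Appendix B.2.*

For the main result, define

$$\phi_t(\varepsilon)=\min\Big\{1,\ \frac{q_1(t)}{\varepsilon}+\frac{\kappa(t)^3}{\varepsilon^3}\Big\}.$$

An estimator is any measurable function of $W$ with values in the unit sphere. It may depend on $M$, $\tau$ and $\sigma$.

**Theorem 2 (Measurement error).** *In model (1), uncorrected PCA satisfies*

$$\mathbb E\langle z_W,z_X\rangle^2\asymp\phi_{\tau^2+\sigma^2}(\varepsilon),\tag{2}$$

*and the supremum over all estimators satisfies*

$$\sup_{\hat z}\ \mathbb E\langle\hat z,z_X\rangle^2\asymp\phi_{\tau^2}(\varepsilon).\tag{3}$$

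*If $\sigma\le\tau$, then (2) and (3) also hold with $v$ in place of $z$ on the left-hand sides. The proof is given in Appendix B.3.*

*Remark 1.* The upper bound in (3) remains valid if the error columns are independent $\mathcal N(0,\Sigma)$ with $\Sigma\succeq\sigma^2I$, because such data arise by adding independent noise to $W$. If $M$ is random and independent of $G$ and $U$, the theorems apply conditionally on $M$.

The proofs start from a variational formula of the type of Lehner (1999) and add the noise as a Brownian motion, as in Bru (1989). They adapt the method of random characteristics (von Soosten & Warzel, 2019; Adhikari & Huang, 2020). Existing edge results for signal-plus-noise matrices assume a regular spectral edge (Ding & Yang, 2022; Hu *et al.*, 2026). We avoid this assumption by following the minimizer of the variational problem along the path and controlling it with a cubic penalty.

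## 3. Implications

In this section, $q_j=q_j(\tau^2)$ and $\kappa=\kappa(\tau^2)$.

### 3.1. Scores

The share of measurement error that the scores tolerate has order $\kappa$.

**Corollary 1 (Tolerance).** *We have $\max(q_1,n^{-1/3})\le\kappa\le Cq_1^{1/3}$. If $\varepsilon\le c\kappa$, then $\mathbb E\langle z_W,z_X\rangle^2\ge c$. For every $\varepsilon$ and every estimator,*

$$\mathbb E\langle\hat z,z_X\rangle^2\le C\min\{\kappa/\varepsilon,\ q_1/\varepsilon^3\}.\tag{4}$$

*The proof is given in Appendix B.4.*

No correction can therefore raise the tolerance of uncorrected PCA by more than a constant factor.

The corollary also links the two problems compared by Hellton & Thoresen (2014). Consider any sequence of signals and dimensions. If $q_1\to0$, take $\varepsilon=q_1^{1/4}$. Then $\sigma/\tau\to0$, but by (4) every estimator is asymptotically orthogonal to $z_X$. Conversely, the estimator $\hat z=z_1$ attains $q_1$ at every error level. So errors of vanishing relative size can erase the error-free scores if and only if $q_1\to0$.

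### 3.2. Loadings

For $\sigma\le\tau$, loadings and scores are recovered to the same order, and only the inconsistency of the *scores* enters the formulas. Suppose that $q_1$ is bounded away from zero. A sufficiently small constant share of error then leaves $v_W$ correlated with $v_X$. This holds however large $p/n$ is, and whether or not $v_X$ is correlated with the loadings of the signal.

### 3.3. Signals of low rank

Let $M$ have rank at most $m\le n/2$. By symmetry, $q_{m+1}=\dots=q_n\le2/n$, and Theorem 1 gives $q_j\le Cq_1$. Hence $1/n\le\kappa^3\le C(m^2q_1^3+1/n)$, and

$$\sup_{\hat z}\ \mathbb E\langle\hat z,z_X\rangle^2\asymp\min\Big\{1,\ \frac{q_1}{\varepsilon}+\frac1{n\varepsilon^3}\Big\},\tag{5}$$

with constants depending only on $m$. For $M=0$, both (2) and (3) have order $\min\{1,1/(n\varepsilon^3)\}$. Beyond the transition, this is the cube of the rate $n^{-1/3}/\varepsilon$ in the bound recalled in the introduction.

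## 4. Example – a single spike

Let $M$ have rank one, let $\tau=1$, and put $\theta=s_1^2/\sqrt{np}$. With $k=\nu/(\nu-s_1^2)$, Theorem 1 gives $q_1\asymp k^2/(k^2+n)$. The equation $\Phi_1'(\nu)=0$ becomes

$$\nu=k(k-1)+\{(n+k^2-1)(p+k^2-1)\}^{1/2}.$$

Since $s_1^2=(1-1/k)\nu$, it follows that

$$\theta=\Big(1-\frac1k\Big)\Big(1+\frac{k^2-1}n\Big)^{1/2}\Big(1+\frac{k^2-1}p\Big)^{1/2}+\frac{(k-1)^2}{\sqrt{np}}.$$

In particular, $1/k\ge1-\theta$. For $k^2\le n$, we obtain $\theta-1+1/k\asymp(k-1)^2/n$. For $k^2>n$, we obtain $\theta\ge(1-n^{-1/2})\sqrt{3/2}$. Solving for the order of $k$ gives

$$\kappa\asymp\min\{1,\ (\theta-1)_++n^{-1/3}\},\qquad 
q_1\asymp\begin{cases}n^{-1}(1-\theta)^{-2},&\theta\le1-n^{-1/3},\\ \kappa,&\text{otherwise.}\end{cases}$$

These orders of $q_1$ agree with those known for spiked covariance matrices (Bloemendal *et al.*, 2016). Together with (5), they give the best attainable accuracy for every $\theta$, including at the phase transition $\theta=1$. They also show that both bounds relating $\kappa$ to $q_1$ in Corollary 1 are attained: $\kappa\asymp q_1^{1/3}$ for $\theta\le1/2$, and $\kappa\asymp q_1$ for $\theta\ge1$.

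For uncorrected PCA, $\theta$ is replaced by $(1-\varepsilon)\theta$. If $\theta\le1$, the corresponding $k$ is at most $1/\varepsilon$. Hence (2) has order $\min\{1,1/(n\varepsilon^3)\}$ for all $\theta\le1$.

Finally, let the columns of $X$ be independent $\mathcal N(0,I+\lambda uu^T)$, with $|u|=1$ and

$$p=n^3,\qquad\lambda=n/4,\qquad\sigma^2=n^{-1/6}.$$

This is model (1) with $M=\sqrt\lambda\,uf^T$ and $f\sim\mathcal N(0,I_n)$. By Chebyshev's inequality, $\theta=|f|^2/(4n)\le1/2$ except with probability at most $2/n$. Every estimator of the error-free scores or loadings therefore has expected squared cosine at most $Cn^{-1/2}$. Yet the leading population eigenvalue diverges, and $\sigma^2$ is negligible relative to every population eigenvalue.

## 5. Discussion

A small ratio of error variance to eigenvalues does not by itself protect a principal component. For the first component in model (1), the relevant comparison is between $\varepsilon$ and $\kappa$. This is compatible with the expansions of Hellton & Thoresen (2014), which concern $\sigma\to0$ at fixed $X$, and with their findings for strong components. It shows that their conclusion of robustness cannot be extended to $\varepsilon\gg\kappa$, for PCA or for any method replacing it.

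Our results determine orders of magnitude. They show that the expected squared cosine stays bounded away from zero when $\varepsilon\ll\kappa$, but not that it tends to one. Later components and non-Gaussian noise are not covered, and for heterogeneous errors we give only the bound in Remark 1.

## Appendix A. A variational problem and its stability

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_k$ for the Schatten norms, and $\mathbf 1=(1,1)$. For a random quantity $\xi$, the notation $\xi=\mathcal O(a)$ means that $\mathbb E|\xi|^k\le C_ka^k$ for all $k\ge1$, with $C_k$ depending only on $k$. Such bounds can be added and, by Hölder's inequality, multiplied.

### A.1. Definitions

Let $P_1,P_2$ project $\mathbb R^{p+n}$ onto the first $p$ and the last $n$ coordinates. For a symmetric matrix $A$ and $y=(\alpha,\beta)$, put $K=\alpha P_1+\beta P_2-A$. Call $y$ *admissible* if $K\succ0$. For admissible $y$, define

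$$R(A,y)=K^{-1},\qquad F(A,t,y)=\frac{\alpha+\beta}2+\frac t2\operatorname{tr}R,\qquad e(A,t)=\inf_yF(A,t,y).$$

Shifting $y$ along $\mathbf 1$ shows that $e$ is 1-Lipschitz in $A$ and that $0\le e(A,t)-e(A,0)\le\sqrt{2(p+n)t}$. Thus $e$ is continuous at $t=0$.

For $t>0$, the function $F$ tends to infinity at the boundary of the admissible set and at infinity. Its second derivative in the direction $D=d_1P_1+d_2P_2\ne0$ is

$$F_{DD}=t\|RDR^{1/2}\|_2^2>0.$$

It therefore has a unique minimizer, which is smooth in $(A,t)$. Let $R_*=R_*(A,t)$ be the value of $R$ there, and put $\ell(A,t)=t\|R_*\|_3$. Stationarity gives

$$t\operatorname{tr}P_1R_*^2=t\operatorname{tr}P_2R_*^2=1,\qquad\text{so}\qquad\ell(A,t)\le\sqrt{2t}.\tag{6}$$

**Lemma 1.** *Let $t>0$, let $y$ be admissible, and put $\ell'=t\|R(A,y)\|_3$. Then*

$$|\ell(A,t)-\ell'|^2\le2\ell'\{F(A,t,y)-e(A,t)\}.$$

*Proof.* Let $D=K-R_*^{-1}$. We have $R_*-R=RDR_*$ and $R=R_*-R_*DR_*+R_*DRDR_*$. Hence, by (6),

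$$F-e=\frac t2\operatorname{tr}\{(R_*-R)K(R_*-R)\}\ge\frac{t\|R_*-R\|_2^2}{2\|R\|}\ge\frac{t\|R_*-R\|_3^2}{2\|R\|_3}.$$

The triangle inequality completes the proof. ∎

For a $p\times n$ matrix $X$, let $\tilde X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. We abbreviate $e(\tilde X,t)$ to $e(X,t)$, and likewise for the other functions. In the singular bases of $X$, the matrix $K$ is a direct sum of the $n$ blocks $\begin{pmatrix}\alpha&-s_j\\-s_j&\beta\end{pmatrix}$ and $d$ blocks $(\alpha)$. So $y$ is admissible exactly when $\alpha,\beta>0$ and $\alpha\beta>s_1^2$. In particular, $e(X,0)=s_1(X)$.

Put $r_i=\operatorname{tr}P_iR$ and $r=r(X,y)=(r_2,r_1)$, noting the reversed order. With $g$ formed from the singular values of $X$,

$$r_2=\alpha g(\alpha\beta),\qquad r_1=\beta g(\alpha\beta)+d/\alpha,\qquad\alpha r_1-\beta r_2=d.$$

For $\omega>0$, write $y^\omega=(\omega\alpha,\beta/\omega)$. Replacing $y$ by $y^\omega$ replaces $r$ by $r^\omega$. It also multiplies $K$ on both sides by $\omega^{1/2}P_1+\omega^{-1/2}P_2$, so the norms of $R$ change by a factor at most $\max(\omega,1/\omega)$. Moreover,

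$$\min_\omega F(X,t,y^\omega)=\{(\alpha+tr_2)(\beta+tr_1)\}^{1/2}=\Phi_t(\alpha\beta)^{1/2}.\tag{7}$$

The minimum is attained when the two coordinates of $(y+tr)^\omega$ are equal. It follows that the minimizer of $F$ satisfies $y+tr=e(X,t)\mathbf 1$, and that its product $\alpha\beta$ is the unique minimizer of $\Phi_t$.

Suppose that an admissible $y$ satisfies $y+tr=E\mathbf 1$, and put $m=(r_1+r_2)/2$. The identity $\alpha r_1-\beta r_2=d$ then gives

$$r_1-r_2=\frac dE,\qquad E^2\ge td,\qquad(E+hr_1)(E+hr_2)=(E+hm)^2-\Big(\frac{hd}{2E}\Big)^2.\tag{8}$$

Since $\alpha-\beta=td/E$ and $\alpha\le E$, it also gives

$$1\le\alpha/\beta\le1+td/(\alpha\beta).\tag{9}$$

### A.2. Adding noise continuously

Let $B_s$ be a $p\times n$ matrix of independent standard Brownian motions.

**Lemma 2.** *Let $A$ be symmetric, $T>0$, $A_s=A+\tilde B_s$ and $\ell=\ell(A,T)$. Then*

$$\sup_{s<T}\ell(A_s,T-s)=\mathcal O(\ell),\qquad\sup_{s\le T}|e(A_s,T-s)-e(A,T)|=\mathcal O(\ell).$$

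*Proof.* For $\gamma\ge0$, let $H=F+\gamma t^3\operatorname{tr}R^3$. The added term is convex in $y$, so $H$ also has a unique smooth minimizer. Let $e_\gamma$ be the minimum, and let $\ell_\gamma=t\|R\|_3$ at the minimizer.

Let $\partial_a$ denote differentiation in $A$ along $\tilde E_a$, where $E_a$ runs through the $pn$ matrix units. Put $\mathcal L=\frac12\sum_a\partial_a^2-\partial_t$. We first show that

$$\sum_a(\partial_ae_\gamma)^2\le C(1+\gamma\ell_\gamma^2)^2\frac{\ell_\gamma^4}{t^2},\qquad\mathcal Le_\gamma\le C(1+\gamma\ell_\gamma^2)\frac{\ell_\gamma^3}{t^2},\qquad\mathcal Le_0\ge-C\frac{\ell_0^3}{t^2}.\tag{10}$$

First derivatives may be taken at fixed $y$. Thus $\partial_ae_\gamma=\operatorname{tr}\tilde E_aS$ with $S=\frac t2R^2+3\gamma t^3R^4$. Every symmetric $S$ satisfies $\sum_a(\operatorname{tr}\tilde E_aS)^2\le2\|S\|_2^2$, which proves the first bound.

For symmetric $S,S'$,

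$$\sum_a\operatorname{tr}(S\tilde E_aS'\tilde E_a)=\operatorname{tr}P_1S\,\operatorname{tr}P_2S'+\operatorname{tr}P_2S\,\operatorname{tr}P_1S'+2\operatorname{tr}(P_1SP_2S').$$

Write $r_i^{(k)}=\operatorname{tr}P_iR^k$. As $\partial_aR=R\tilde E_aR$, we obtain at fixed $y$

$$\frac12\sum_a\partial_a^2\operatorname{tr}R^k=k\sum_{j=1}^{k+1}r_1^{(j)}r_2^{(k+2-j)}+\vartheta_k\,k(k+1)\operatorname{tr}R^{k+2},\qquad|\vartheta_k|\le1.$$

At the minimizer, $\frac t2r_i^{(2)}+3\gamma t^3r_i^{(4)}=\frac12$ for $i=1,2$. The products in $\frac12\sum_a\partial_a^2H$ that contain $r_1^{(1)}$ or $r_2^{(1)}$ therefore sum to $\frac12\operatorname{tr}R$. Since $tr_i^{(2)}\le1$, the other products satisfy

$$3\gamma t^3\big(r_1^{(2)}r_2^{(3)}+r_1^{(3)}r_2^{(2)}\big)\le3\gamma t^2\operatorname{tr}R^3.$$

Both contributions are cancelled by $\partial_tH=\frac12\operatorname{tr}R+3\gamma t^2\operatorname{tr}R^3$. With $y$ held fixed at the respective minimizers, we conclude that

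$$\mathcal LH\le t\operatorname{tr}R^3+12\gamma t^3\operatorname{tr}R^5,\qquad|\mathcal LF|\le t\operatorname{tr}R^3.$$

Allowing the minimizer to move subtracts the non-negative term $\frac12\sum_aH_{ya}^TH_{yy}^{-1}H_{ya}$. This proves the second bound in (10).

For $\gamma=0$, the mixed derivative in the direction $D$ is $F_{Da}=-\frac t2\operatorname{tr}\{\tilde E_a(R^2DR+RDR^2)\}$. Hence

$$\sum_aF_{Da}^2\le2t^2\|RDR^2\|_2^2\le2t\|R\|^3F_{DD}.$$

Summing over two directions that are orthonormal for $F_{yy}$ bounds the subtracted term by $2t\|R\|^3$. This proves the third bound.

Now take $\gamma=\ell^{-2}$ and $t=T-s$, and let $\Delta_s=(e_\gamma-e_0)(A_s,t)$. Evaluating $H$ at the minimizer of $F$ gives $\Delta_0\le\ell$. Also, $\Delta_s$ is the sum of the non-negative terms $\gamma\ell_\gamma^3$ and $F-e_0$, evaluated at the minimizer of $H$. As long as $\Delta_s\le3\ell$, we thus have $\ell_\gamma\le2\ell$, and Lemma 1 gives $\ell_0\le6\ell$.

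Let $L$ exceed a large universal constant. If $T>L\ell^2$, stop the process when $\Delta_s=3\ell$ or $t=L\ell^2$. By Itô's formula and (10), the accumulated drift of $\Delta$ is at most $C\ell/L\le\ell$, and its quadratic variation is at most $C\ell^2/L$. By the exponential martingale inequality, the level $3\ell$ is reached with probability at most $\exp(-cL)$. For $t\le L\ell^2$, (6) gives $\ell_0\le\sqrt{2L}\,\ell$. Hence $\ell^*=\sup_s\ell(A_s,T-s)$ satisfies

$$\mathbb P(\ell^*>\sqrt{2L}\,\ell)\le\exp(-cL),$$

which proves the first assertion.

By (6) and (10), the total absolute drift and the quadratic variation of $e(A_s,T-s)$ are at most

$$C\int_0^\infty\min(\ell^*,\sqrt{2t})^3\frac{dt}{t^2}\le C\ell^*\qquad\text{and}\qquad C\int_0^\infty\min(\ell^*,\sqrt{2t})^4\frac{dt}{t^2}\le C\ell^{*2}.$$

The Burkholder–Davis–Gundy inequality and continuity at $t=0$ give the second assertion. ∎

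### A.3. Dependence on the noise variance

From now on, $y_0=(\alpha,\beta)$, $K$, $R$, $r$, $e$ and $\ell$ without arguments refer to the minimizer for $(M,1)$. Put $\rho=\|R\|$. By (6),

$$\rho\le\ell\le\sqrt2,\qquad\ell^3\le2\rho.$$

Let $\bar e(t)$ be the geometric mean of the coordinates of $y_0+tr=e\mathbf 1+(t-1)r$. By (7), $\bar e(t)\ge e(M,t)$. Since $0<r_i<e$, the ratio of these coordinates lies in $[1/2,2]$ when $|t-1|\le1/2$.

**Lemma 3.** *(a) For $0<\varepsilon\le1/2$,*

$$\bar e(1-\varepsilon)-e(M,1-\varepsilon)\asymp\min\Big(\frac{\varepsilon^2}{\ell^3},\frac\varepsilon\rho\Big),\qquad\ell(M,1-\varepsilon)\le C\Big(\ell+\frac\varepsilon\ell\Big).$$

*(b) There is a universal $c_0\in(0,1/80]$ such that, with $\delta=c_0\ell^2$, all $t$ with $|t-1|\le2\delta$ satisfy $\bar e(t)-e(M,t)\le\ell$ and $\ell(M,t)\asymp\ell$.*

*Proof.* Let $t=1+h$ with $-1/2\le h\le\ell^2/40$. Every admissible point has the form $(y_0+\xi\mathbf 1)^\omega$ with $\xi>-1/\rho$. By (7), $e(M,t)$ is the minimum over $\xi$ of the geometric mean of the coordinates of

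$$a(\xi)=y_0+\xi\mathbf 1+t\,r(M,y_0+\xi\mathbf 1).$$

Expanding $(K+\xi I)^{-1}$ and using (6) gives

$$a(\xi)=a(0)-h\xi\mathbf 1+t\xi^2(b_2,b_1),\qquad b_i=\operatorname{tr}\{P_iR^3(I+\xi R)^{-1}\}\ge0.$$

Write $a(0)=(a_1,a_2)$, $b=b_1+b_2$ and $u=h\xi$.

Suppose that the geometric mean at $\xi$ is below $\bar e(t)$. Then $u>0$, and we claim that $u\le\min(a_1,a_2)/2$. For $h<0$, this follows from $|\xi|<1/\rho\le\min(\alpha,\beta)$. For $h>0$, its failure would give $\xi>10e>\bar e(t)$, whereas both coordinates of $a(\xi)$ exceed $\xi$. The geometric mean is therefore at least

$$\{(a_1-u)(a_2-u)\}^{1/2}\ge\bar e(t)-2u.$$

We must also have $t\xi^2b<10u$. Otherwise one coordinate would gain at least $4u$ and the other would lose at most $u$. This is impossible, since $(a_1-u)(a_2+4u)\ge a_1a_2$, and likewise with the indices exchanged. Hence $|\xi|b<20|h|$.

If $h<0$, then $b\ge\ell^3$, so $|\xi|\le\min(20|h|/\ell^3,1/\rho)$. If $h>0$, then $b\ge\ell^3/(1+\xi\ell)$, which forces $\xi\ell<1$ and then $\xi\le40h/\ell^3$. This proves the upper bound on the difference in (a). For either sign of $h$, it also gives

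$$\bar e(t)-e(M,t)\le80h^2/\ell^3.\tag{11}$$

For the lower bound, take $h=-\varepsilon$ and $\xi=-\min\{\varepsilon/(4\ell^3),1/(2\rho)\}$, so that $b\le2\ell^3$. With $\omega=(a_2/a_1)^{1/2}$,

$$e(M,t)\le F\big(M,t,(y_0+\xi\mathbf 1)^\omega\big)\le\bar e(t)-\varepsilon|\xi|+2\xi^2\ell^3\le\bar e(t)-\varepsilon|\xi|/2.$$

Finally, apply Lemma 1 at $y_0^\omega$, where $F=\bar e(t)$ and $\ell/3\le\ell'\le3\ell$. By (11), $|\ell(M,t)-\ell'|\le C|h|/\ell$. The remaining assertions follow when $c_0$ is small enough. ∎

### A.4. Location of the random minimizer

Let $X_s=M+B_s$, and keep $\delta=c_0\ell^2$.

**Lemma 4.** *Let $T\in\{1,1+\delta\}$, $\delta\le\varepsilon\le T$ and $s=T-\varepsilon$. Let $y'$ be the minimizer for $(X_s,\varepsilon)$. There is a deterministic $\omega\in[1/2,2]$, equal to one if $T=1$, such that $\hat y=(y')^{1/\omega}$ satisfies*

$$\hat y=y_0+sr+\mathcal O(\varepsilon/\ell),\qquad r(X_s,\hat y)=r+\mathcal O(1/\ell).$$

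*Proof.* For $h\in\{-\delta,0,\delta\}$, put $E_h=e(X_s,\varepsilon+h)$ and $\bar E_h=\bar e(T+h)$. Lemma 2 with horizon $T+h$, together with Lemma 3(b), gives $E_h-\bar E_h=\mathcal O(\ell)$.

Choose $\omega$ so that $y_0^\omega+Tr^\omega=\bar E_0\mathbf 1$. With $r'=r(X_s,y')$, we also have $y'+\varepsilon r'=E_0\mathbf 1$. Let $m'$ and $\bar m$ be the averages of the coordinates of $r'$ and $r^\omega$. By (7) and (8), for $h=\pm\delta$,

$$E_0+hm'\ge\Big\{E_h^2+\Big(\frac{hd}{2E_0}\Big)^2\Big\}^{1/2},\qquad\bar E_0+h\bar m=\Big\{\bar E_h^2+\Big(\frac{hd}{2\bar E_0}\Big)^2\Big\}^{1/2}.$$

Both $E_0^2$ and $\bar E_0^2$ are at least $\delta d$, so $\delta|d/E_0-d/\bar E_0|\le|E_0-\bar E_0|$. Subtraction gives

$$h(m'-\bar m)\ge-2|E_0-\bar E_0|-|E_h-\bar E_h|.$$

Using both signs of $h$, we get $m'-\bar m=\mathcal O(1/\ell)$.

By (8), the coordinate differences of $r'$ and $r^\omega$ are $d/E_0$ and $d/\bar E_0$. These also agree up to $\mathcal O(1/\ell)$. Hence $r'=r^\omega+\mathcal O(1/\ell)$, and

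$$y'=E_0\mathbf 1-\varepsilon r'=y_0^\omega+sr^\omega+\mathcal O(\varepsilon/\ell).$$

Rescaling by $1/\omega$ completes the proof. ∎

## Appendix B. Proof of Theorems 1 and 2 and Corollary 1

### B.1. Coordinates of the leading singular vectors

By orthogonal invariance, take $M$ diagonal. Let $X=X_1$ and $w=(v_X,z_X)$, with signs chosen so that $\tilde Xw=s_1(X)w$. The blocks of $K$ have index sets $J=\{j,p+j\}$ for $j\le n$, and $J=\{j\}$ for $n<j\le p$.

**Lemma 5.** *For every block $J$ and every $i\in J$,*

$$cR_{ii}^2\le\mathbb Ew_i^2\le C\|R_{JJ}\|^2.$$

*Proof.* In this proof, $s_1$ stands for $s_1(X)$. By Lemma 2, $s_1=e+\mathcal O(\ell)$.

*Step 1: a preliminary bound.* Let $P_J$ project onto the coordinates in $J$, and put $A=\tilde M+P_J/(2\ell)$. Since $K\succeq I/\ell$, the point $y_0$ is admissible for $A$. Moreover, $R(A,y_0)\preceq2R$, and the two resolvents differ only in the block $J$. Therefore

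$$e\le e(A,1)\le F(A,1,y_0)\le e+\ell,$$

and Lemma 1 gives $\ell(A,1)\le4\ell$. Because $|v_X|=|z_X|=1$, every symmetric $A'$ satisfies $\frac12w^TA'w\le e(A',0)$. Lemma 2 now yields

$$s_1+\frac{|w_J|^2}{4\ell}\le e\big(\tilde X+P_J/(2\ell),0\big)=e+\mathcal O(\ell).$$

Hence $|w_J|=\mathcal O(\ell)$.

*Step 2: the resolvent near $s_1$.* Apply Lemma 4 with $T=1+\delta$ and $s=1$. It gives a point $\hat y=e\mathbf 1+\mathcal O(\ell)$, and by (6) the matrix $\hat R=R(X,\hat y)$ satisfies $\|\hat R\|_2\le C/\ell$. Put

$$\Lambda=1+\frac{|\hat y-e\mathbf 1|+|s_1-e|}{\ell}+\ell\,|r(X,\hat y)-r|=\mathcal O(1).$$

For deterministic $L\ge1$, let $x=e+L\ell$ and $\mathcal R=(xI-\tilde X)^{-1}$. On $\{\Lambda\le L\}$, we have $\ell\le x-s_1\le2L\ell$, and the resolvent identity gives $0\preceq\hat R-\mathcal R\preceq2L\ell\hat R^2$. On this event, therefore,

$$\|\mathcal R\|_2\le C/\ell,\qquad|\operatorname{tr}P_k\mathcal R-r_k|\le CL/\ell,\quad k=1,2.\tag{12}$$

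Delete the rows and columns in $J$ from $\tilde X$ to obtain $\tilde X'$, and let $\mathcal R'=(xI-\tilde X')^{-1}$. After padding with zeros, $0\preceq\mathcal R'\preceq\mathcal R$ on the same event, and the difference has rank at most two. Thus $\mathcal R'$ also satisfies (12), with a larger $C$.

Let $\mathcal E_L$ be the event that $\mathcal R'$ is positive definite and satisfies these bounds. It contains $\{\Lambda\le L\}$ and depends only on $\tilde X'$.

*Step 3: the upper bound.* Put $\Gamma=\tilde X_{J^cJ}$, and form the Schur complement

$$S=xI-\tilde X_{JJ}-\Gamma^T\mathcal R'\Gamma.$$

Columns $j$ and $p+j$ of $\Gamma$ are independent standard normal vectors on the remaining coordinates of $P_2$ and $P_1$, respectively. They are independent of $\tilde X'$. Thus

$$\mathbb E(S\mid\tilde X')=\operatorname{diag}(x-\operatorname{tr}P_2\mathcal R',\ x-\operatorname{tr}P_1\mathcal R')-\tilde M_{JJ},$$

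while $K_{JJ}=\operatorname{diag}(e-r_2,e-r_1)-\tilde M_{JJ}$. When $J=\{j\}$, only the first entries are present. By (12) and the usual moment bounds for Gaussian quadratic forms,

$$\|S-K_{JJ}\|1_{\mathcal E_L}=\mathcal O(L/\ell),\qquad\|\mathcal R'\Gamma\|1_{\mathcal E_L}=\mathcal O(1/\ell).\tag{13}$$

Block elimination in $(xI-\tilde X)w=(x-s_1)w$ gives

$$Sw_J=(x-s_1)(w_J+\Gamma^T\mathcal R'w_{J^c}).$$

With (13) and Step 1, this shows that $|K_{JJ}w_J|1_{\{\Lambda\le L\}}=\mathcal O(L)$. Splitting over $L=1,2,4,\dots$ and using the Cauchy–Schwarz inequality, we get

$$\mathbb E|K_{JJ}w_J|^2\le C\sum_LL^2\,\mathbb P(\Lambda>L/2)^{1/2}\le C.$$

Since $R_{JJ}=K_{JJ}^{-1}$, the upper bound follows.

*Step 4: the lower bound.* Take $L$ to be a large universal constant. With probability at least $3/4$, we have $\Lambda\le L$ and $\|S-K_{JJ}\|\le C/\ell$. On this event, $0\prec S\preceq(1+C)K_{JJ}$. As $\mathcal R_{JJ}=S^{-1}$, it follows that $\mathcal R_{ii}\ge cR_{ii}$.

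Now delete only row and column $i$ from $\tilde X$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of this minor, and let $\gamma_k$ be the coordinates of the deleted column in its eigenbasis. Since $p,n\ge2$, almost surely $\mu_1>0$, so the corresponding eigenvector has half of its squared norm in each of the two coordinate groups. Given the minor, $\gamma_1$ is therefore normal with variance $1/2$. Thus $|\gamma_1|\ge c$ with probability at least $3/4$.

Work on the intersection of these two events, and let

$$\psi(u)=u-\sum_k\frac{\gamma_k^2}{u-\mu_k}.$$

The Schur complement formula gives $s_1>\mu_1$, $\psi(s_1)=0$, $\psi(x)=1/\mathcal R_{ii}$ and $w_i^2=2/\psi'(s_1)$. Put $a=s_1-\mu_1$ and $b=x-s_1\ge\ell$. Then

$$\frac{\psi(x)}b=1+\sum_k\frac{\gamma_k^2}{(s_1-\mu_k)(x-\mu_k)}.$$

Termwise comparison gives $\psi'(s_1)\le(1/a+1/b)\psi(x)$. Keeping only the term $k=1$ gives $1/a\le\psi(x)/\gamma_1^2+1/b$. Since $1/b\le1/\ell\le1/R_{ii}$,

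$$\psi'(s_1)\le\Big(\frac2b+\frac{\psi(x)}{\gamma_1^2}\Big)\psi(x)\le\frac C{R_{ii}^2}.$$

Hence $w_i^2\ge cR_{ii}^2$ with probability at least $1/2$. ∎

### B.2. Proof of Theorem 1

By scaling, take $t=1$. We saw after (7) that $\nu=\alpha\beta$ is the unique minimizer of $\Phi_1$. For $J=\{j,p+j\}$, the diagonal entries of $R_{JJ}$ are $(\beta/\alpha)\rho_j$ and $\rho_j$, where

$$\rho_j=\frac{\alpha}{\nu-s_j^2}.$$

By (9), $\beta\le\alpha$, so $\rho_j\le\|R_{JJ}\|\le2\rho_j$. Lemma 5 gives $q_j(1)\asymp\rho_j^2$. The theorem follows because the $q_j$ sum to one. ∎

We record some consequences. We have $1/\alpha\le1/\beta\le\rho_j$, and (6) gives $d/\alpha^2\le1\le C\sum_j\rho_j^2$. Hence $d/\alpha^3\le C\sum_j\rho_j^3$. It follows that $\rho\asymp\rho_1$ and $\ell^3\asymp\sum_j\rho_j^3$. For general $t$, this reads

$$q_1(t)\asymp\max_jq_j(t)\asymp t\|R_*(M,t)\|^2,\qquad\kappa(t)\asymp\ell(M,t)^2/t.\tag{14}$$

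For $X=M+\sqrt tG$, changing the signs of the coordinates in one block $J$ preserves the distribution of $\tilde X$. So $\mathbb Ez_Xz_X^T$ and $\mathbb Ev_Xv_X^T$ are diagonal. Put $V=t\|R_*(M,t)\|^2$, and let $(\alpha,\beta)$ be the minimizer for $(M,t)$. Lemma 5 gives

$$\|\mathbb Ez_Xz_X^T\|\asymp\mathbb E\langle z_X,z_M\rangle^2\asymp V,\tag{15}$$

$$c(\beta/\alpha)^2V\le\mathbb E\langle v_X,v_M\rangle^2\le\|\mathbb Ev_Xv_X^T\|\le CV.\tag{16}$$

### B.3. Proof of Theorem 2

Let $Y=X_{1-\varepsilon}$ and $Z=X_1$. Put

$$V=\varepsilon\|R_*(Y,\varepsilon)\|^2\le2,\qquad\phi=\min\Big\{1,\ \frac{\rho^2}\varepsilon+\frac{\ell^6}{\varepsilon^3}\Big\}.$$

By (14), $\phi\asymp\phi_1(\varepsilon)$. Applying (15) conditionally on $Y$, with signal $Y$ and noise variance $\varepsilon$, gives

$$\mathcal A(\varepsilon):=\mathbb E\big\|\mathbb E(z_Zz_Z^T\mid Y)\big\|\asymp\mathbb E\langle z_Y,z_Z\rangle^2\asymp\mathbb EV.\tag{17}$$

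We show that these quantities have order $\phi$.

*The range $\delta\le\varepsilon\le1/2$.* Let $\eta=1/\|R_*(Y,\varepsilon)\|$, and let $u$ be half the difference between the coordinates of $y_0+(1-\varepsilon)r$. At this point, the matrix $K$ associated with $Y$ has smallest eigenvalue

$$\{\bar e(1-\varepsilon)^2+u^2\}^{1/2}-\{s_1(Y)^2+u^2\}^{1/2}.$$

By Lemma 4 with $T=1$ and Weyl's inequality, this differs from $\eta$ by $\mathcal O(\varepsilon/\ell)$. Lemmas 2 and 3(a) give $s_1(Y)=e(M,1-\varepsilon)+\mathcal O(\varepsilon/\ell)$. Hence $\eta=D+\mathcal O(\varepsilon/\ell)$, where

$$D=\{\bar e(1-\varepsilon)^2+u^2\}^{1/2}-\{e(M,1-\varepsilon)^2+u^2\}^{1/2}.$$

As $|u|\le\bar e(1-\varepsilon)$, Lemma 3(a) yields

$$D\asymp\bar e(1-\varepsilon)-e(M,1-\varepsilon)\asymp\min(\varepsilon^2/\ell^3,\ \varepsilon/\rho)\ge c\varepsilon/\ell.$$

In particular, $\mathbb E\eta\le CD$, and Jensen's inequality gives $\mathbb E\eta^{-2}\ge cD^{-2}$.

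In the other direction, Lemma 2 gives $1/\eta\le\ell(Y,\varepsilon)/\varepsilon=\mathcal O(\ell/\varepsilon)$. Therefore

$$D/\eta\le1+|\eta-D|/\eta=\mathcal O(1).$$

Since $V=\varepsilon/\eta^2$ and $\varepsilon/D^2\asymp\phi$, we have proved

$$\mathbb EV\asymp\phi,\qquad V=\mathcal O(\phi).\tag{18}$$

*The other ranges.* By the Markov property and Jensen's inequality, $\mathcal A$ is non-increasing and is at least $\|\mathbb Ez_Zz_Z^T\|\ge c\rho^2$.

For $\varepsilon<\delta$, we have $1\ge\mathcal A(\varepsilon)\ge\mathcal A(\delta)\ge c$ and $\phi=1$, so (18) still holds. For $\varepsilon>1/2$, the bound $\ell^6\le4\rho^2$ gives $\phi\asymp\rho^2$ and $\mathcal A(\varepsilon)\le\mathcal A(1/2)\le C\rho^2$. Thus the quantities in (17) have order $\phi$ for all $\varepsilon\in(0,1)$.

*Loadings.* Let $\varepsilon\le1/2$, and let $(\alpha',\beta')$ be the minimizer for $(Y,\varepsilon)$. By (9),

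$$\alpha'/\beta'\le1+p/s_1(Y)^2.$$

The squared norm of a column of $Y$, and hence $s_1(Y)^2$, stochastically dominates $\chi_p^2/2$. So $\mathbb P(\alpha'/\beta'>L)\to0$ as $L\to\infty$, uniformly in all parameters. By (18) and the Cauchy–Schwarz inequality, $\mathbb E[V1_{\{\alpha'/\beta'\le L\}}]\ge c\phi$ for a universal $L$. Applying (16) conditionally on $Y$ gives

$$\mathbb E\big\|\mathbb E(v_Zv_Z^T\mid Y)\big\|\asymp\mathbb E\langle v_Y,v_Z\rangle^2\asymp\phi.\tag{19}$$

*Conclusion.* For (2), scale so that $\tau^2+\sigma^2=1$. Then $(X,W)$ has the distribution of $(Y,Z)$, and (17) and (19) apply.

For (3), scale so that $\tau=1$, and put $\bar X=M+(1-\varepsilon)(W-M)$. The entries of $\bar X-M$ have variance $1-\varepsilon$. The matrix $X-\bar X$ is independent of $W$, and its entries have variance $\varepsilon$. So $(\bar X,X)$ has the distribution of $(Y,Z)$. Since $\bar X$ and $W$ determine each other,

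$$\sup_{\hat z}\mathbb E\langle\hat z,z_X\rangle^2=\mathbb E\big\|\mathbb E(z_Xz_X^T\mid W)\big\|=\mathcal A(\varepsilon).$$

The same argument with (19) treats the loadings. ∎

### B.4. Proof of Corollary 1

The bound $\kappa\ge q_1$ is immediate, and $\kappa\ge n^{-1/3}$ follows from Hölder's inequality. By (14),

$$\kappa^3=\Big(\sum_jq_j^{3/2}\Big)^2\le\max_jq_j\le Cq_1.$$

These bounds and (3) give (4).

Finally, take $\tau=1$. If $\varepsilon\le c\kappa$ with $c$ small enough, then $\sigma^2\le2\varepsilon\le2\delta$ by (14). Lemma 3(b) and (14) give $\kappa(1+\sigma^2)\asymp\kappa$. The right-hand side of (2) is therefore bounded below by a universal constant. ∎
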